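# On diffusion processes as priors for nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study univariate regression with an elliptic diffusion as prior and a smooth likelihood that need not be Gaussian or log-concave. For every $k$ we construct, by a backward recursion, a stochastic differential equation with polynomial drift of degree $k+1$ that describes the posterior up to a total variation error $O(n^{-k/4})$. The true regression function only has to be continuous, and the rate is in general optimal for drifts of this degree. From the equation we derive the posterior covariance up to the boundary, central limit theorems for all $L^p$-distances, and the exact width of uniform credible bands.

## 1 Introduction

Suppose that independent observations $X_1,\dots,X_n$ are made at known points $t_1,\dots,t_n\in[0,1]$, and that $X_i$ has density $p_{\theta(t_i)}$ for an unknown function $\theta$. A prior $\Pi$ on $C[0,1]$ leads to the posterior
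$$\Pi(d\theta\mid X_1,\dots,X_n)\propto\prod_{i=1}^n p_{\theta(t_i)}(X_i)\,\Pi(d\theta).$$
We write $\hat\theta$ for its mean and $r$ for its covariance function.

Van Zanten (2009) treated $\mathcal N(0,\sigma^2)$ errors and priors given by a linear stochastic differential equation (SDE). His main theorem says that the posterior again solves a linear SDE, with coefficients given by a backward recursion. For a regular design and a prior $dY=(aY+b)\,dt+\tau\,dW$ with $a<\tau^2/\sigma^2$, he deduced the limit of $\sqrt n\,r$ at interior points, a law of large numbers for $\|\theta-\hat\theta\|_{L^p}$ with $p$ even, and a central limit theorem for $p=2$. He also showed that $n^{1/4}\|\theta-\hat\theta\|_\infty$ diverges. Related results for the conjugate case, including results on credible bands and their coverage, are due to Cox (1993), Sniekers and Van der Vaart (2015, 2020) and Yang et al. (2017).

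Without conjugacy, the posterior of a diffusion prior is still a diffusion, but its drift involves an intractable conditional expectation; see Mider et al. (2021), who use linear backward filters as Monte Carlo proposals. Picard (1988) constructed approximate filters and smoothers for small Gaussian white noise. For exponential families, Shang and Cheng (2018) proved Gaussian approximation in total variation, for priors of Sobolev regularity above $1+\sqrt3/2$. Spokoiny and Panov (2019) give bounds in terms of an effective dimension. In dimension $d$, Katsevich (2023) bounds the errors of the Laplace approximation and its skew correction at the orders $d/\sqrt n$ and $d^2/n$. Katsevich and Katsevich (2026) reach arbitrary order when $d\ll n$, under a global growth condition on the potential. These results do not cover our problem: the likelihood involves $n$ coordinates, the effective dimension is of order $\sqrt n$, and the log-posterior need not be concave.

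We extend the SDE characterization to nonlinear diffusion priors and general smooth likelihoods, with any prescribed polynomial accuracy. On the scale where the prior has unit diffusion coefficient, a drift of degree $k+1$ gives total variation error $O(n^{-k/4})$ on the whole path space (Theorem 3.1). Unless an explicit coefficient vanishes identically, no drift of that degree gives a better rate (Theorem 3.7). A quadratic drift therefore suffices for limit theorems, and we use it to extend and sharpen the asymptotic results of Van Zanten (2009). Unlike that paper we exclude priors pinned at an end point. Our results concern posterior probabilities, and we make no claim about frequentist coverage.

The proof expands the logarithm of the backward conditional expectation, an idea familiar from small-noise control (Fleming, 1971), and verifies the expansion by Girsanov's theorem. This requires that the posterior be concentrated in the uniform norm. We prove that by an excursion argument modelled on Peierls (1936).

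Section 2 introduces the priors. Section 3 contains the posterior SDE and its optimality, and Section 4 the asymptotic consequences.

## 2 Diffusion priors

### 2.1 Definition and examples

The prior is the law of the solution of
$$dY(t)=b(t,Y(t))\,dt+\tau(t,Y(t))\,dW(t),\qquad t\in[0,1].$$
We assume that $b$ and $\tau$ are $C^\infty$, that $\inf\tau>0$, that $\tau$ and its derivatives of order at most two are bounded, that $\partial_xb$ is bounded, and that $|b|+|\partial_tb|\le C(1+|x|)$. The variable $Y(0)$ is independent of $W$ and has a positive $C^\infty$ density bounded by $Ce^{-cx^2}$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

Examples are Brownian motion with drift and all Ornstein–Uhlenbeck processes, mean-reverting or not, started from a nondegenerate normal law. The class also contains non-Gaussian priors whose roughness depends on the level of the function.

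### 2.2 Reduction to unit diffusion coefficient

Let $F(t,x)=\int_0^x dz/\tau(t,z)$ be the Lamperti transform, and let $\Psi(t,\cdot)$ be the inverse of $F(t,\cdot)$. We work with the path $y(t)=F(t,\theta(t))$. Under the prior it has unit diffusion coefficient and drift
$$\mu(t,z)=(\partial_tF+b/\tau-\tfrac12\partial_x\tau)(t,\Psi(t,z)),$$
which grows at most linearly. By Gronwall's lemma,
$$\Pi(\|y\|_\infty>x)\le Ce^{-cx^2}.\tag{2.1}$$

Let $\mathbb W$ be Wiener measure with Lebesgue measure as initial distribution. Girsanov's theorem, and Itô's formula for $B(t,z)=\int_0^z\mu(t,x)\,dx$, show that the prior law of $y$ has $\mathbb W$-density $e^{\Gamma}$, where
$$\Gamma(y)=\int_{[0,1]}\gamma(t,y(t))\,\nu(dt),\qquad \nu(dt)=dt+\delta_0(dt)+\delta_1(dt).$$
Here $\gamma=-\partial_tB-\frac12\partial_z\mu-\frac12\mu^2$ for $0<t<1$, $\gamma(1,\cdot)=B(1,\cdot)$, and $\gamma(0,\cdot)$ is the log-density of $y(0)$ minus $B(0,\cdot)$. Our assumptions give $\gamma(t,z)\le C(1+z^2)$. The function $\gamma$ and its $z$-derivatives $\gamma^{(j)}$ are bounded on bounded sets.

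## 3 Stochastic differential equations for the posterior

### 3.1 Model and design

Let $p_z$, $z\in\mathbb R$, be strictly positive densities of distinct laws. We assume the following.

* **(M1)** $p_z(x)$ is bounded in $(x,z)$ and $C^\infty$ in $z$, and the Fisher information $I(z)$ is positive.
* **(M2)** For every compact $K$ and all $j\ge0$, $m\ge1$, $\ \sup_{z\in K}E_z\sup_{z'\in K}|\partial^j\log p_{z'}(X)|^m<\infty$.
* **(M3)** The set of $x$ with $p_z(x)\to0$ as $z\to\infty$ has positive measure, and likewise for $z\to-\infty$.

These conditions hold for additive normal, logistic, Student or Cauchy errors, for errors from a finite normal mixture, and for Poisson, logit and probit regression.

The design $0<t_1<\dots<t_n\le1$ may depend on $n$. We require a positive continuous $q$ such that $\#\{i:t_i\in J\}/(n\int_Jq)\to1$, uniformly over intervals $J$ of length at least $n^{-4/5}$. This holds for $t_i=i/n$, and almost surely for an ordered sample from $q$.

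The data are generated by a continuous function $\theta_0$. Put
$$y_0(t)=F(t,\theta_0(t)),\qquad \ell_i(z)=\log p_{\Psi(t_i,z)}(X_i),$$
$$\tau_0(t)=\tau(t,\theta_0(t)),\qquad\kappa=\tau_0\sqrt{q\,I(\theta_0)}.$$
Let $D_t(x)=E_{\theta_0(t)}\log\big(p_{\theta_0(t)}/p_{\Psi(t,y_0(t)+x)}\big)$, so that $\kappa^2(t)=q(t)D_t''(0)$.

All statements about the posterior hold for large $n$ on events $\Omega_n$ whose probability tends to one. Constants are nonrandom, and limits are uniform on $\Omega_n$. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. We write
$$\varepsilon=n^{-1/4},\qquad \rho=\varepsilon\log n,\qquad [x]=(-\rho)\vee(x\wedge\rho).$$

### 3.2 Description of the posterior

Let $\tilde y$ maximize
$$\sum_i\ell_i(y(t_i))-\tfrac12\int_0^1y'^2\tag{3.1}$$
over the Sobolev space $H^1[0,1]$. Set $\tilde\ell_i^{(j)}=\ell_i^{(j)}(\tilde y(t_i))$, $w_i=-\tilde\ell_i^{(2)}$ and $t_0=w_0=0$. Define
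$$\beta_n=w_n,\qquad \beta_i=w_i+\frac{\beta_{i+1}}{1+\beta_{i+1}(t_{i+1}-t_i)},\quad 0\le i<n.\tag{3.2}$$
This is Van Zanten's recursion with the observed informations, which may be negative, as weights. Let $a(t)=-\beta_i/(1+\beta_i(t_i-t))$ on $[t_{i-1},t_i)$ and $a=0$ on $[t_n,1]$. Let $Z$ solve
$$dZ(t)=a(t)Z(t)\,dt+dW(t),\qquad Z(0)\sim\mathcal N(0,1/\beta_0).\tag{3.3}$$
Lemmas 3.3 and 3.4 below show that these objects are well defined. We write $G$ for the covariance of $Z$, $v(t)=G(t,t)$, and $e(s,t)=\exp\int_s^ta$.

For $j\ge1$ put
$$R_j(t)=\sum_{t_i>t}\tilde\ell_i^{(j+2)}\frac{Z(t_i)^{j+2}}{(j+2)!}+\int_{(t,1]}\gamma^{(j)}(s,\tilde y(s))\frac{Z(s)^j}{j!}\,\nu(ds),$$
and define successively
$$\varphi_j(t,x)=\mathbb E\Big(R_j(t)+\frac12\sum_{l=1}^{j-1}\int_t^1(d_ld_{j-l})(s,Z(s))\,ds\ \Big|\ Z(t)=x\Big),\qquad d_j=\partial_x\varphi_j.\tag{3.4}$$
Only Gaussian moments occur in (3.4), so $d_j(t,\cdot)$ is a polynomial of degree at most $j+1$. By the Markov property its coefficients are found in one backward pass through the design. For example,
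$$\begin{aligned}d_1(t,x)={}&\frac12\sum_{t_i>t}\tilde\ell_i^{(3)}e(t,t_i)\Big(e(t,t_i)^2(x^2-v(t))+v(t_i)\Big)\\&+\int_{(t,1]}\gamma^{(1)}(s,\tilde y(s))e(t,s)\,\nu(ds).\end{aligned}\tag{3.5}$$
Finally, put $\chi_j(x)=\varphi_j(0,x)-\varphi_j(0,0)+\gamma^{(j)}(0,\tilde y(0))x^j/j!$.

Let $P_k$ be the law of the solution of
$$dH(t)=\Big(a(t)H(t)+\sum_{j=1}^kd_j(t,[H(t)])\Big)dt+dW(t),\tag{3.6}$$
where $H(0)$ has density proportional to $\exp(-\beta_0x^2/2+\sum_{j\le k}\chi_j([x]))$. The truncation prevents explosion and is active only with negligible probability.

**Theorem 3.1.** *Let $\Pi_n$ be the posterior law of $h=y-\tilde y$ on $C[0,1]$. For every integer $k\ge0$,*
$$\|\Pi_n-P_k\|_{TV}=O(n^{-k/4}).$$
*Equivalently, the posterior of $\theta$ is within this distance of the law of $t\mapsto\Psi(t,\tilde y(t)+H(t))$.*

*Proof.* Let $\mathcal T=\{h:\|h\|_\infty\le\rho\}$. Lemma 3.5 shows that $\Pi_n(\mathcal T^c)$ and $\mathbb P(\|Z\|_\infty>\rho/2)$ are negligible. Lemmas 3.3 and 3.6 give $v\asymp\varepsilon^2$, $e(s,t)\le Ce^{-c(t-s)/\varepsilon^2}$ and
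$$|d_j(t,x)|\le C\varepsilon^{j-1}(1+|x|/\varepsilon)^{j+1},\qquad|\chi_j(x)|\le C\varepsilon^j(1+|x|/\varepsilon)^{j+2}.\tag{3.7}$$

By variation of constants,
$$H(t)=H^\circ(t)+\int_0^te(s,t)\sum_{j\le k}d_j(s,[H(s)])\,ds,\tag{3.8}$$
where $H^\circ$ solves the linear equation in (3.3) started at $H(0)$. By (3.7) the integral is bounded by $C\varepsilon^2\log^2n$, and the law of $H^\circ$ has density $1+o(1)$ relative to that of $Z$. Hence $P_k(\mathcal T^c)$ is negligible. Moreover, each moment of $H(t)/\varepsilon$ or $[H(t)]/\varepsilon$ agrees with that of $Z(t)/\varepsilon$ up to $o(1)$, uniformly in $t$.

The Euler equation for (3.1) is
$$\int\tilde y'g'=\sum_i\tilde\ell_i^{(1)}g(t_i),\qquad g\in H^1.\tag{3.9}$$
So $\tilde y$ is piecewise linear, and $\int\tilde y'\,dh=\sum_i\tilde\ell_i^{(1)}h(t_i)$ for every continuous $h$. When we shift $\mathbb W$ by $\tilde y$, the Cameron–Martin factor therefore cancels the linear term of the log-likelihood. By Lemma 3.3 the quadratic term turns $\mathbb W$ into the law of $Z$. Relative to that law, $\Pi_n$ thus has density proportional to $e^R$, where
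$$R(h)=\sum_i\Big(\ell_i(\tilde y(t_i)+h(t_i))-\sum_{j=0}^2\tilde\ell_i^{(j)}\frac{h(t_i)^j}{j!}\Big)+\Gamma(\tilde y+h)-\Gamma(\tilde y).$$

By (3.4), the process
$$R_j(0)-R_j(t)+\frac12\sum_{l=1}^{j-1}\int_0^t(d_ld_{j-l})(s,Z(s))\,ds+\varphi_j(t,Z(t))$$
is a continuous martingale. Itô's formula between design points identifies its differential as $d_j(t,Z(t))\,dW(t)$. Omitting the arguments $(s,Z(s))$, we get
$$R_j(0)=\varphi_j(0,Z(0))+\int_0^1d_j\,dW-\frac12\sum_{l=1}^{j-1}\int_0^1d_ld_{j-l}\,ds.\tag{3.10}$$

Now take $K=k+2$. On $\{Z\in\mathcal T\}$, Taylor's formula and Lemma 3.2(i) give
$$R(Z)=\sum_{j\le K}\Big(R_j(0)+\gamma^{(j)}(0,\tilde y(0))\frac{Z(0)^j}{j!}\Big)+O(n\rho^{K+3}+\rho^{K+1}).$$
Insert (3.10) and complete the square. The missing products $d_ld_m$ have $l+m>K$, so by (3.7) they are $O(\varepsilon^{K-1}\log^Cn)$, as is the Taylor remainder. Hence
$$R(Z)=\text{const}+\sum_{j\le K}\chi_j(Z(0))+\int_0^1\sum_{j\le K}d_j\,dW-\frac12\int_0^1\Big(\sum_{j\le K}d_j\Big)^2ds+O(\varepsilon^{K-1}\log^Cn).$$
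By Girsanov's theorem, the explicit terms on the right are, up to a constant, the log-density of $P_K$ on $\mathcal T$. Both $\Pi_n$ and $P_K$ give negligible mass to $\mathcal T^c$, so
$$\|\Pi_n-P_K\|_{TV}=O(\varepsilon^{k+1}\log^Cn).$$

It remains to compare $P_K$ with $P_k$. The ratio of their initial densities is $1+O(\varepsilon^{k+1}\log^Cn)$. By Girsanov's theorem, (3.7) and the moment bounds for $H$, the Kullback–Leibler divergence of $P_k$ from $P_K$ is at most
$$o(\varepsilon^{2k})+\frac12\int_0^1\mathbb E\,(d_{k+1}+d_{k+2})^2(t,[H(t)])\,dt=O(\varepsilon^{2k}).$$
Pinsker's inequality finishes the proof. □

For normal errors and a linear Gaussian prior, every $d_j$ is affine, in agreement with the exact linear equation of Van Zanten (2009).

### 3.3 Auxiliary results

Let $N=\lceil n^{1/4}\rceil^2\sim\sqrt n$. Divide $(0,1]$ into $N$ equal *blocks*, and divide these into half-open *cells* of length $\Delta=N^{-3/2}$. For an interval $A$, write $\operatorname{osc}_A$ for the oscillation on $A$, and put
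$$\Lambda_A(y)=\sum_{t_i\in A}\big(\ell_i(y(t_i))-\ell_i(y_0(t_i))\big),\qquad\psi(x)=x^2\wedge1.$$

By (M2) and Scheffé's lemma, the expectations used below are continuous in the parameters. By (M1), (M3), monotone convergence and Dini's theorem, we can fix $L>\|y_0\|_\infty+1$ such that
$$E\Big(\sup_{\pm z\ge L}\ell_i(z)-\ell_i(y_0(t_i))\Big)\le-1\tag{3.11}$$
for each sign and all $i$. For a sufficiently large $j_0$, depending on $k$, let
$$M_i=1+\max_{0\le j\le j_0}\ \sup_{|z|\le L+1}|\ell_i^{(j)}(z)|.$$

**Lemma 3.2.** *Uniformly over cells $A$, points $t\in A$ and continuous paths $y$:*

*(i)* $\sum_{t_i\in A}M_i\le Cn\Delta$;

*(ii)* $\sum_{t_i\in A}\ell_i^{(j)}(y_0(t_i))=-n\Delta\big(q(t)D_t^{(j)}(0)+o(1)\big)$ *for* $1\le j\le j_0$;

*(iii)* $\Lambda_A(y)\le o(n\Delta)+Cn\Delta\operatorname{osc}_A(y)-cn\int_A\psi(y-y_0)$.

*Proof.* A cell contains of the order of $n^{1/4}$ design points. By Rosenthal's inequality, the cell average of independent variables with bounded moments of all orders is within $n^{-1/16}$ of its mean, except with negligible probability. Apply this in every cell to $M_i$, to $\ell_i^{(j)}(y_0(t_i))$, to the suprema in (3.11), and to $\ell_i(z)$ for $z$ in a $1/n$-net of $[-L-1,L+1]$. The suprema qualify because they lie between $\ell_i(\pm L)$ and $C$. This gives (i) and (ii).

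For $|z|\le L+1$, identifiability, positivity of $I$ and compactness give $E(\ell_i(z)-\ell_i(y_0(t_i)))\le-c\psi(z-y_0(t_i))$. If $|y|\le L+1$ on $A$, replace $y$ by the constant $y(t)$, at a cost $Cn\Delta\operatorname{osc}_A(y)$, and average over $t\in A$ to get (iii). If $\operatorname{osc}_A(y)\ge1$, use $\Lambda_A\le Cn\Delta$, which follows from (M1) and (i). In the remaining case, $y\ge L$ or $y\le-L$ throughout $A$, and (3.11) applies. □

For $g,h\in H^1$ and weights $u=(u_i)$, put
$$\mathcal E_u(g,h)=\int g'h'+\sum_iu_ig(t_i)h(t_i),\qquad\mathcal E_*(g,h)=\int g'h'+n\int\kappa^2gh,$$
and $\|h\|_n^2=\int h'^2+n\int h^2$. Suppose that $|u_i+\ell_i''(y_0(t_i))|\le\delta M_i$ for all $i$, with $\delta\le1$. Then
$$|\mathcal E_u(g,h)-\mathcal E_*(g,h)|\le(C\delta+o(1))\|g\|_n\|h\|_n.\tag{3.12}$$
Indeed, on each cell the signed measure $\sum u_i\delta_{t_i}-n\kappa^2dt$ has total variation at most $Cn\Delta$, and net mass at most $(C\delta+o(1))n\Delta$ in absolute value. Replacing $gh$ by its cell averages costs at most $Cn\Delta\int|(gh)'|\le C\sqrt n\Delta\|g\|_n\|h\|_n$, and $\sqrt n\Delta\to0$.

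Fix $\delta_0\in(0,1]$ so small that (3.12) with $\delta=\delta_0$ implies $\mathcal E_u(h,h)\asymp\|h\|_n^2$. We call the corresponding weights *admissible*.

**Lemma 3.3.** *Let $u$ be admissible. The probability measure proportional to $\exp(-\frac12\sum u_ih(t_i)^2)\,\mathbb W(dh)$ is the law given by (3.2)–(3.3) with $u$ in place of $w$. Its covariance $G_u$ is the reproducing kernel of $\mathcal E_u$, and*
$$G_u(t,t)\asymp\varepsilon^2,\qquad0<G_u(s,t)\le C\varepsilon^2e^{-c|t-s|/\varepsilon^2}.\tag{3.13}$$
*If $\delta=o(1)$ can be taken in (3.12), then uniformly on $[0,1]^2$, with $\lambda=\sqrt n\,\kappa(t)$,*
$$G_u(s,t)=\frac1{2\lambda}\Big(e^{-\lambda|t-s|}+e^{-\lambda(s+t)}+e^{-\lambda(2-s-t)}\Big)+o(\varepsilon^2).\tag{3.14}$$

*Proof.* On any finite grid containing $0$, $1$ and the design, the measure has Lebesgue density proportional to $\exp(-\frac12\mathcal E_u(h,h))$, with $h$ interpolated linearly. It is therefore a finite Gaussian measure. The identity $\mathcal E_u(G_u(t,\cdot),g)=g(t)$, for a grid point $t$, holds for piecewise linear $g$ and for $g$ vanishing on the grid, hence on $H^1$.

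Integrate out $h(t_n),\dots,h(t_1),h(0)$ in this order. Each integral converges, so $1+\beta_i(t_i-t_{i-1})>0$ and $\beta_0>0$. The same calculation shows that the density process is a function of $t$ times
$$\exp\Big(-\frac12\sum_{t_i\le t}u_ih(t_i)^2+\frac12a(t)h(t)^2\Big).$$
Girsanov's theorem now gives (3.3).

We have $v(t)=\sup\{h(t)^2:\mathcal E_u(h,h)\le1\}\asymp\varepsilon^2$. The upper bound follows from $\|h\|_\infty\le C\varepsilon\|h\|_n$, and the lower bound from a tent function of width $\varepsilon^2$. Since $v'=2av+1$, for $s\le t$ we have
$$G_u(s,t)=v(s)e(s,t)=\sqrt{v(s)v(t)}\,\exp\Big(-\int_s^t\frac1{2v}\Big).\tag{3.15}$$
This proves (3.13).

The function $g_t(s)=\cosh(\lambda(s\wedge t))\cosh(\lambda(1-s\vee t))/(\lambda\sinh\lambda)$ represents evaluation at $t$ for the form $\int g'h'+\lambda^2\int gh$. With $h=G_u(s,\cdot)$ this gives
$$G_u(s,t)-g_t(s)=(\mathcal E_*-\mathcal E_u)(g_t,h)+n\int(\kappa^2(t)-\kappa^2)g_th.$$
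The first term is $o(\varepsilon^2)$ by (3.12), since $\|g_t\|_n+\|h\|_n\le C\varepsilon$. The second is $o(\varepsilon^2)$ by (3.13), the exponential decay of $g_t$ and the continuity of $\kappa$. Expanding the hyperbolic functions gives (3.14). □

The next lemma deals with the lack of concavity. It shows in particular that $w$ is admissible with $\delta=o(1)$.

**Lemma 3.4.** *For every $\delta>0$, the posterior probability of $\{\|y-y_0\|_\infty>\delta\}$ is at most $e^{-c_\delta\sqrt n}$ for some $c_\delta>0$. Each posterior moment of $\|y\|_\infty$ grows at most polynomially in $n$. The criterion (3.1) has a unique maximizer, and $\|\tilde y-y_0\|_\infty\to0$.*

*Proof.* Write $\Lambda=\Lambda_{(0,1]}$. The prior has full support, so Lemma 3.2(i) gives
$$\int e^\Lambda d\Pi\ge\sup_{0<x\le1}e^{-Cnx}\,\Pi(\|y-y_0\|_\infty\le x)\ge e^{-n\alpha_n}$$
for some nonrandom $\alpha_n\to0$, which we take at least $n^{-1/2}$. Since $\Lambda\le Cn$, the posterior has density at most $e^{Cn}$ relative to $\Pi$. With (2.1) this proves the assertion about moments.

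Choose $L_n=C\sqrt{n\alpha_n}=o(\sqrt n)$ with $\Pi(\|y\|_\infty>L_n)\le e^{-3n\alpha_n}$. Because $Ee^{\Lambda(y)}=1$, Markov's inequality lets us assume on $\Omega_n$ that $\{\|y\|_\infty>L_n\}$ has posterior mass at most $e^{-\sqrt n}$.

Let $\delta\le1$, and let $\eta\in(0,\delta/10]$ be chosen later. Call a point $l/N\in(0,1)$ an *anchor* of $y$ if $|y-y_0|\le\eta$ there. The anchors cut $[0,1]$ into intervals. Such an interval $S$ is *bad* if $\sup_S|y-y_0|>\delta$. If a bad interval consists of $m$ blocks $B$, then
$$\delta^2+(m-1)\eta^2\le\sum_B\sup_B\psi(y-y_0)\le2N\int_S\psi(y-y_0)+2\sum_B\operatorname{osc}_B(y-y_0)^2.\tag{3.16}$$
Put $\zeta=\delta^2+m\eta^2$, and note that $n|S|\asymp mN$. Below, $c$, $c_1$ and $C$ do not depend on $\eta$ or $S$, and the $o$-terms are uniform in $S$.

Fix $S$, and let $E_S$ be the event that $S$ is a bad interval and $\sup_S|y|\le L_n$. Condition on the path outside $S$. This pins the end points of $S$ that lie in $(0,1)$, and we need only consider pinned values within $\eta$ of $y_0$. Let $P_S$ be the law of the Brownian bridge if both ends are pinned, and of Brownian motion run from the pinned end if only one is. If $S=[0,1]$, let it be the law of Brownian motion with standard normal start.

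The conditional posterior has $P_S$-density proportional to $e^{\Lambda_S+\Gamma_S}$, where $\Gamma_S\le C(1+\sup_Sy^2)$ and $\Gamma_S$ is bounded on bounded sets of paths. Under $P_S$, the path $y$ is the sum of a centred Gaussian process $\xi$ and a bounded affine function whose oscillation on a block is at most $2\eta/m+o(1)$.

We use Gaussian concentration: if $f(\xi)$ is $\lambda$-Lipschitz for the Cameron–Martin norm, then $P_S(f>Ef+x)\le e^{-x^2/2\lambda^2}$ and $Ee^f\le e^{Ef+\lambda^2/2}$.

*The numerator.* Let $\Phi^2=\sum_B\operatorname{osc}_B(\xi)^2$. On $E_S$, (3.16) gives
$$2N\int_S\psi(y-y_0)+6\Phi^2\ge\zeta-25\eta^2-o(m)\ge\zeta/2.$$
So either $N\int_S\psi(y-y_0)\ge\zeta/8$ or $\Phi^2\ge\zeta/24$. The functional $\Phi$ is $N^{-1/2}$-Lipschitz, with mean at most $C\sqrt{m/N}=o(\sqrt\zeta)$. The second alternative therefore has probability at most $e^{-cN\zeta}$.

By Lemma 3.2(iii), on $E_S$ we have
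$$\Lambda_S+\Gamma_S\le o(mN)+f-cn\int_S\psi(y-y_0),$$
where
$$f=Cn\Delta\sum_{A\subset S}\operatorname{osc}_A(y)+CL_n\sup_S|y|.$$
The mean of $f$ is at most $C(n\Delta+n|S|\sqrt\Delta+L_n)$, and its squared Lipschitz constant is at most $C(n^2\Delta^2+L_n^2)|S|$. Both are $o(mN)$. The Cauchy–Schwarz inequality yields
$$\int_{E_S}e^{\Lambda_S+\Gamma_S}dP_S\le\exp(-c_1N\zeta+o(mN)).\tag{3.17}$$

*The denominator.* Let $g$ be linear on each block, equal to the pinned values at pinned ends, and equal to $y_0$ at the other end points of blocks. Then $\int_Sg'^2\le N(C\eta^2+o(m))$. Also $|g-y_0|$ is at most $\eta+o(1)$ on the first and last block, and is $o(1)$ elsewhere. If $\sup_S|y-g|\le n^{-1/8}$, Lemma 3.2(i) therefore gives $\Lambda_S+\Gamma_S\ge-N(C\eta+o(m))$. By the Cameron–Martin shift inequality and the Brownian small ball bound (Li and Shao, 2001), this event has $P_S$-probability at least
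$$cn^{-1/8}\exp\Big(-\frac12\int_Sg'^2-C|S|n^{1/4}\Big).$$
Hence
$$\int e^{\Lambda_S+\Gamma_S}dP_S\ge\exp(-C\eta N-o(mN)).\tag{3.18}$$

Choose $\eta$ with $C\eta\le c_1\delta^2/2$. For large $n$ the $o(mN)$ terms are smaller than $c_1\eta^2mN$, so the ratio of (3.17) to (3.18) is at most $e^{-c_1\delta^2N/2}$. Summing over the at most $N^2$ intervals $S$ proves the first assertion.

*The maximizer.* For $y\in H^1$, the Cauchy–Schwarz inequality gives
$$Cn\Delta\sum_{A\subset S}\operatorname{osc}_A(y)\le\frac14\int_Sy'^2+o(mN),\qquad\sum_B\operatorname{osc}_B(y)^2\le\frac1N\int_Sy'^2.$$
On a bad interval, Lemma 3.2(iii) and (3.16) thus imply
$$\Lambda_S(y)-\frac12\int_Sy'^2\le-cN\zeta+o(mN).$$
For $g$ the same quantity is at least $-C\eta N-o(mN)$. For small $\eta$, replacing $y$ by $g$ on every bad interval therefore strictly increases (3.1), and produces a path within $\delta$ of $y_0$. Among such paths the supremum is attained, by the Arzelà–Ascoli theorem and lower semicontinuity of the energy. So maximizers exist, and all lie within $\delta$ of $y_0$. Uniqueness follows because (3.1) is strictly concave on $\{\|y-y_0\|_\infty\le\delta_0\}$. □

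**Lemma 3.5.** *The probabilities $\Pi_n(\|h\|_\infty>\rho)$ and $\mathbb P(\|Z\|_\infty>\rho/2)$ are negligible.*

*Proof.* Let $\bar\ell_i$ be the $C^2$ function that equals $\ell_i$ within $\delta_0$ of $y_0(t_i)$ and is quadratic on each of the two remaining half-lines. Then $\bar\ell_i''$ is $M_i$-Lipschitz, and the weights $-\bar\ell_i''(z_i)$ are admissible for all real $z_i$. Let $Q$ be the probability measure proportional to $\exp(\sum\bar\ell_i(y(t_i)))\,\mathbb W(dy)$. Its mean $\bar y$ is piecewise linear with knots $t_i$.

On a finite grid as in Lemma 3.3, the Hessian of the negative log-density of $Q$ is at least $c\|\cdot\|_n^2$. For such a density, a linear functional of dual norm $s$ is sub-Gaussian about its mean with variance proxy $s^2/c$ (Bakry et al., 2014, Chapter 5). So $y(t)$ has proxy $C\varepsilon^2$, and $y(t)-y(s)$ has proxy $C|t-s|$. Chaining on each block gives
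$$Q(\|y-\bar y\|_\infty>\rho/2)\le CNe^{-c\log^2n}.$$
The same argument applies to $Z$.

Integration by parts gives
$$\int\bar y'g'=\sum_iE_Q\bar\ell_i'(y(t_i))\,g(t_i)=\sum_i\big(\bar\ell_i'(\bar y(t_i))+O(M_i\varepsilon^2)\big)g(t_i).$$
Subtract (3.9) and use the mean value theorem. For some admissible $u$ we obtain $\mathcal E_u(\bar y-\tilde y,g)=\sum_iO(M_i\varepsilon^2)g(t_i)$. Taking $g=G_u(t,\cdot)$ and using (3.13) and Lemma 3.2(i), we find $\|\bar y-\tilde y\|_\infty\le C\varepsilon^2$. Thus $Q(\|y-\tilde y\|_\infty>\rho)$ is negligible.

In particular, the set $\{\|y-y_0\|_\infty\le\delta_0\}$ has $Q$-probability tending to one. On this set $\Gamma$ is bounded, so the posterior is dominated by $CQ$ there. The complement is handled by Lemma 3.4. □

For a polynomial $f$, let $|f|_\varepsilon$ be the largest absolute coefficient of $x\mapsto f(\varepsilon x)$.

**Lemma 3.6.** *For each fixed $j$ we have $|\varphi_j(t,\cdot)-\varphi_j(t,0)|_\varepsilon\le C\varepsilon^j$, uniformly in $t$. Consequently $|d_j(t,\cdot)|_\varepsilon\le C\varepsilon^{j-1}$, and (3.7) holds.*

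*Proof.* For $s\ge t$, given $Z(t)=x$, the variable $Z(s)$ is normal with mean $e(t,s)x$ and variance at most $C\varepsilon^2$. By (3.15), $e(t,s)\le Ce^{-c(s-t)/\varepsilon^2}$. For $f$ of bounded degree, the nonconstant part of $\mathbb E(f(Z(s))\mid Z(t)=\cdot)$ therefore has norm at most $Ce^{-c(s-t)/\varepsilon^2}|f|_\varepsilon$.

Apply this to (3.4), by induction on $j$. The observations contribute at most $C\varepsilon^{j+2}\sum_iM_ie^{-c|t_i-t|/\varepsilon^2}\le C\varepsilon^j$. The prior contributes at most $C\varepsilon^j$. Each product contributes at most $C\varepsilon^2\varepsilon^{l-1}\varepsilon^{j-l-1}=C\varepsilon^j$. □

### 3.4 Optimality of the rate

Define $\bar c_j(t)$ by the Taylor expansion at $x=0$ of the signed root of the divergence:
$$-\operatorname{sgn}(x)\sqrt{2q(t)D_t(x)}\sim\sum_{j\ge0}\bar c_j(t)x^{j+1},\qquad\bar c_0=-\kappa.\tag{3.19}$$
Let $\mathcal P_k$ consist of the laws of all solutions of $dH=(aH+f(t,[H]))\,dt+dW$, where $f(t,\cdot)$ is a polynomial of degree at most $k+1$ with bounded measurable coefficients. The initial law is arbitrary, and both it and $f$ may depend on $n$ and on the data.

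**Theorem 3.7.** *If $\bar c_{k+1}$ is not identically zero, then $\inf_{P\in\mathcal P_k}\|\Pi_n-P\|_{TV}\asymp n^{-k/4}$.*

*Proof.* Only the lower bound remains. Let $c_j(t)$ be the coefficient of $x^{j+1}$ in $d_j(t,x)$. By (3.4),
$$\frac{c_j(t)}{j+2}=\sum_{t_i>t}\frac{\tilde\ell_i^{(j+2)}}{(j+2)!}e(t,t_i)^{j+2}+\frac12\sum_{l=1}^{j-1}\int_t^1e(t,s)^{j+2}(c_lc_{j-l})(s)\,ds.$$
For $t$ in a compact subset of $(0,1)$, Lemma 3.3 gives $e(t,s)=e^{-\sqrt n\kappa(t)(s-t)}+o(1)$, with exponential domination. Lemma 3.2(i)–(ii) and induction show that $\varepsilon^2c_j$ converges locally uniformly on $(0,1)$ to a continuous limit $c_j^*$ satisfying
$$\kappa(t)c^*_j(t)=-\frac{q(t)D_t^{(j+2)}(0)}{(j+2)!}+\frac12\sum_{l=1}^{j-1}c^*_l(t)c^*_{j-l}(t).$$
Squaring (3.19) gives the same recursion, so $c_j^*=\bar c_j$.

By Theorem 3.1 it suffices to prove $\|P-P_{k+1}\|_{TV}\ge c\varepsilon^k$ for $P\in\mathcal P_k$. Giving $P$ the initial law of $P_{k+1}$ at most doubles this distance, so we may assume that the initial laws agree. The drift difference $g=f-\sum_{j\le k+1}d_j$ has $x^{k+2}$-coefficient $-c_{k+1}$. Hence $\int_0^1|g(t,\cdot)|_\varepsilon^2dt\ge c\varepsilon^{2k}$.

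For a small constant $\alpha>0$, set $\sigma=\alpha\varepsilon^k$, and choose $t^*$ with $\int_0^{t^*}|g(t,\cdot)|_\varepsilon^2dt=\sigma^2$. Under $P_{k+1}$, the likelihood ratio up to time $t^*$ is $\exp(M-\frac12\langle M\rangle)$, where $M=\int_0^{t^*}g(t,[H(t)])\,dW(t)$. The moment comparison after (3.8) gives
$$\mathbb Eg(t,[H(t)])^2\asymp|g(t,\cdot)|_\varepsilon^2,\qquad\mathbb Eg(t,[H(t)])^4\le C|g(t,\cdot)|_\varepsilon^4.$$
So $\mathbb EM^2=\mathbb E\langle M\rangle\asymp\sigma^2$, and $\mathbb EM^4\le C\sigma^4$ by the Burkholder–Davis–Gundy inequality.

The Paley–Zygmund inequality gives $\mathbb P(|M|\ge c'\sigma)\ge c'$, with $c'$ independent of $\alpha$. For small $\alpha$, Markov's inequality gives $\mathbb P(\langle M\rangle>c'\sigma)\le c'/2$. Therefore $\mathbb E|e^{M-\langle M\rangle/2}-1|\ge c\sigma$, as required. □

For Poisson regression with a Brownian prior on the log-intensity, the signed root is a multiple of $x+x^2/6+x^3/36+\cdots$. A linear drift then fails, and the best quadratic drift has error of exact order $n^{-1/4}$. For normal errors the signed root is a multiple of $\Psi(t,y_0(t)+x)-\theta_0(t)$. If $\theta_0>0$ and $\tau(t,x)=x$ near the range of $\theta_0$, this is a multiple of $e^x-1$, and Theorem 3.1 is sharp for every $k$.

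## 4 Asymptotic consequences

### 4.1 The posterior mean and covariance

Put $\tilde\theta(t)=\Psi(t,\tilde y(t))$, $\tilde\tau(t)=\tau(t,\tilde\theta(t))$ and $s_n(t)=\tilde\tau(t)\sqrt{v(t)}$. These functions are computed from the data without integrating over the posterior.

**Theorem 4.1.** *We have $\|\hat\theta-\tilde\theta\|_\infty=O(n^{-1/2})$. Uniformly on $[0,1]^2$, with $\lambda=\sqrt n\,\kappa(t)$,*
$$\sqrt n\,r(s,t)=\frac{\tau_0^2(t)}{2\kappa(t)}\Big(e^{-\lambda|t-s|}+e^{-\lambda(s+t)}+e^{-\lambda(2-s-t)}\Big)+o(1).$$

*Proof.* By Lemmas 3.4 and 3.5, (3.8) and the Cauchy–Schwarz inequality, $\mathcal T^c$ makes a negligible contribution to the first two moments of $\theta-\tilde\theta$, under both $\Pi_n$ and $P_3$. By Theorem 3.1 we may thus compute these moments under $P_3$, with error $O(\varepsilon^3)$.

Under $P_3$ we have $\theta-\tilde\theta=\tilde\tau H+O(H^2)$. By (3.7), the density of $H(0)$ relative to $\mathcal N(0,v(0))$ is $1+O(\varepsilon(1+|x|/\varepsilon)^5)$, so $\mathbb EH(0)=O(\varepsilon^2)$. Also $\mathbb E|d_j(s,[H(s)])|\le C$. Now (3.8) gives $\mathbb EH(t)=O(\varepsilon^2)$, which proves the first claim. It also gives $r(s,t)=\tilde\tau(s)\tilde\tau(t)G(s,t)+o(\varepsilon^2)$. The second claim follows from (3.14) and the uniform convergence $\tilde\tau\to\tau_0$. □

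In particular, the posterior variance at an end point is asymptotically twice the value given by the interior formula.

### 4.2 Credible regions in $L^p$ and in the uniform norm

Let $\mathsf O$ be the stationary centred Gaussian process with covariance $e^{-|s-t|}$. Put
$$m_p=\mathbb E|\mathsf O(0)|^p,\qquad V_p=\int_{\mathbb R}\operatorname{Cov}(|\mathsf O(0)|^p,|\mathsf O(x)|^p)\,dx,\qquad T(t)=\int_0^t\frac{du}{2v(u)}.$$
By (3.15), the process $U=Z/\sqrt v$ has the law of $\mathsf O\circ T$.

**Theorem 4.2.** *For every real $p\ge1$ and $0\le s<t\le1$, under the posterior,*
$$n^{(p+1)/4}\int_s^t\big(|\theta-\hat\theta|^p-m_ps_n^p\big)\ \Rightarrow\ \mathcal N\Big(0,\ V_p\int_s^t\Big(\frac{\tau_0^2}{2\kappa}\Big)^p\frac1\kappa\Big).$$

*Proof.* At a total variation cost $o(1)$, we may take $\theta=\Psi(\cdot,\tilde y+H)$, where $H$ solves (3.6) with $k=1$ and $H(0)=Z(0)$. Then $H^\circ=Z$ in (3.8), and $\|H-Z\|_\infty\le C\varepsilon^2\log^2n$. With probability tending to one both paths lie in $\mathcal T$, where $|\partial_xd_1|\le C\varepsilon^{-1}\log n$. Substitute $Z$ for $H$ in the integral in (3.8) and expand $\Psi$. This gives, uniformly on $[0,1]$,
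$$\varepsilon^{-1}(\theta-\hat\theta)=f_nU+\varepsilon\,\Xi+O(\varepsilon^2\log^3n),\tag{4.1}$$
where $f_n=s_n/\varepsilon\asymp1$ and
$$\varepsilon^2\Xi(u)=(\tilde\theta-\hat\theta)(u)+\tilde\tau(u)\int_0^ue(x,u)d_1(x,Z(x))\,dx+\tfrac12\partial_z^2\Psi(u,\tilde y(u))Z(u)^2.$$
By (3.7) and Theorem 4.1, $\Xi(u)$ has uniformly bounded moments of every order, and $\|\Xi\|_\infty\le C\log^2n$ when $Z\in\mathcal T$.

The remainder in (4.1) changes the integral of the $p$th power by $o(\varepsilon)$. Since $U(u)$ is standard normal and $|x|^p$ is $C^1$ away from zero,
$$|f_nU+\varepsilon\Xi|^p=f_n^p|U|^p+\varepsilon\,pf_n^{p-1}|U|^{p-1}\operatorname{sgn}(U)\,\Xi+o(\varepsilon)$$
in $L^1(\mathbb P)$, uniformly in $u$.

By (3.5), $d_1$ is even in $x$, so $\Xi$ is invariant under $Z\mapsto-Z$. The coefficient of $\varepsilon$ in the last display therefore has mean zero. Its covariance at fixed points $u<u'$ tends to zero. Indeed, up to an exponentially small error, its value at $u'$ depends only on $Z$ after time $(u+u')/2$. The maximal correlation between that part of the Gaussian Markov process and its past up to $u$ is at most $e^{-c\sqrt n(u'-u)}$. The time integral of this coefficient thus tends to zero in $L^2(\mathbb P)$.

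It remains to treat $\varepsilon^{-1}\int_s^tf_n^p\,\phi(U)$, where $\phi(x)=|x|^p-m_p$. The same correlation bound gives
$$\operatorname{Var}\Big(\varepsilon^{-1}\int g\,\phi(U)\Big)\le C\int g^2\tag{4.2}$$
for nonrandom $g$. By Lemma 3.3, $f_n\to f=\tau_0/\sqrt{2\kappa}$ and $\varepsilon^2T'\to\kappa$, boundedly on $(0,1)$. Our variable therefore equals $\varepsilon\int_s^t(f^p/\kappa)\,\phi(U)\,dT$ up to $o(1)$ in $L^2(\mathbb P)$.

By the functional central limit theorem for ergodic Markov processes (Bhattacharya, 1982), the process $x\mapsto\varepsilon\int_0^{x/\varepsilon^2}\phi(\mathsf O)$ converges to Brownian motion with variance parameter $V_p$. For step functions $g$, it follows that $\varepsilon\int g\,\phi(U)\,dT\Rightarrow\mathcal N(0,V_p\int g^2\kappa)$. By (4.2) this extends to $g=1_{[s,t]}f^p/\kappa$. □

For $\mathcal N(0,\sigma^2)$ errors, constant $\tau$ and $t_i=i/n$, we have $w_i=\kappa^2=\tau^2/\sigma^2$. Using cells of length $1/n$ in the proof of (3.12) then gives relative error $O(n^{-1/2})$, so $\int_s^ts_n^2=(t-s)\sigma\tau/(2\sqrt n)+O(1/n)$. Since $V_2=2$, the case $p=2$ gives Theorem 4.7 of Van Zanten (2009), with variance $(t-s)\sigma^3\tau/2$. For nondegenerate initial laws, that result therefore holds up to the boundary and without the condition $a<\tau^2/\sigma^2$.

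The same expansion determines the uniform distance.

**Theorem 4.3.** *Let $T_n=T(1)$. For every $x\in\mathbb R$, the posterior probability of the band*
$$\Big\{\theta:\ \sup_{0\le t\le1}\frac{|\theta(t)-\hat\theta(t)|}{s_n(t)}\le\frac{2\log T_n+\frac12\log\log T_n-\frac12\log\pi+x}{\sqrt{2\log T_n}}\Big\}$$
*converges to $\exp(-2e^{-x})$.*

*Proof.* We have $T_n\sim\sqrt n\int_0^1\kappa$. By (4.1), with probability tending to one the supremum equals $\|U\|_\infty+O(\varepsilon\log^2n)$, and this error is $o(1/\sqrt{\log T_n})$. The variable $\|U\|_\infty$ has the law of $\sup_{[0,T_n]}|\mathsf O|$. For that variable, the stated limit with the stated threshold is the theorem of Darling and Erdős (1956); see Csörgő and Révész (1981), Theorem 1.9.1. □

Choosing $x$ with $\exp(-2e^{-x})=1-\alpha$ gives a band of asymptotic credibility $1-\alpha$. Its half-width at an interior point $t$ is asymptotic to
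$$n^{-1/4}\Big(\frac{\tau_0(t)\log n}{2\sqrt{q(t)I(\theta_0(t))}}\Big)^{1/2}.$$

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bhattacharya, R. N. (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* **60**, 185–201.

Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21**, 903–923.

Csörgő, M. and Révész, P. (1981). *Strong Approximations in Probability and Statistics*. Academic Press.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23**, 143–155.

Fleming, W. H. (1971). Stochastic control for small noise intensities. *SIAM J. Control* **9**, 473–517.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

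Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Li, W. V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* **19**, 533–597.

Mider, M., Schauer, M. and Van der Meulen, F. (2021). Continuous-discrete smoothing of diffusions. *Electron. J. Stat.* **15**, 4295–4342.

Peierls, R. (1936). On Ising's model of ferromagnetism. *Proc. Cambridge Philos. Soc.* **32**, 477–481.

Picard, J. (1988). Nonlinear filtering and smoothing with high signal-to-noise ratio. In *Stochastic Processes in Physics and Engineering*. Springer.

Shang, Z. and Cheng, G. (2018). Gaussian approximation of general nonparametric posterior distributions. *Inf. Inference* **7**; arXiv:1411.3686.

Sniekers, S. and Van der Vaart, A. W. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.* **9**, 2475–2527.

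Sniekers, S. and Van der Vaart, A. W. (2020). Adaptive Bayesian credible bands in regression with a Gaussian process prior. *Sankhya A* **82**, 386–425.

Spokoiny, V. and Panov, M. (2019). Accuracy of Gaussian approximation in nonparametric Bernstein–von Mises theorem. arXiv:1910.06028.

Van Zanten, J. H. (2009). On Brownian motion as a prior for nonparametric regression. *Statist. Decisions* **27**, 335–356.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
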